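# A Curvature Criterion for Randomizing Additive Adversarial Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the additive attack–defense game of Pal and Vidal, the decision boundary is linearized around each data point, and the equilibrium "randomized smoothing" defense can then be replaced by one deterministic shift. We ask whether randomness has any value when the true boundary is used. For a smooth compact boundary, a smooth positive data density and a small budget $\epsilon$, the answer is governed by a vector $G$ and a number $\Lambda$, both computed from integrals over the boundary. If $G\neq0$ or $\Lambda<0$, the optimal defense is unique and exactly deterministic. If $G=0$ and $\Lambda>0$, randomizing lowers the robust error by $g\epsilon^3+o(\epsilon^3)$. The constant $g>0$ comes from a game in which the attacker estimates the noise from its component normal to the boundary. We also determine when uniform noise on a sphere is optimal, and show that the threshold for collecting the gain is of order $\epsilon^{-2}$ distinct shifts, in every dimension.

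## 1 Introduction

Adding noise to the input of a classifier is a common response to adversarial examples. Pal and Vidal [11] gave this practice a game-theoretic basis. In their game, an attacker and a defender each add a vector of norm at most $\epsilon$ to the input, and only the attacker sees the input. When the classifier is linearized around each data point, the Fast Gradient Method (FGM) [8] and a classifier-dependent smoothing defense form a Nash equilibrium.

As they observe, however, a single shift does just as well as their random one. On a flat boundary the best attack direction does not depend on the defender's shift, so there is nothing to hide. On a curved boundary it does depend on the shift. Is that enough to make the defender randomize? If so, how much does it gain, which noise should it use, and how much randomness does it need?

We answer these questions for smooth boundaries and small budgets. Our results are the following.

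1. We expand the value of the game to order $\epsilon^3$ when no shift helps at order $\epsilon^2$. The benefit of secrecy is a curvature-weighted conditional variance of the noise (Theorem 1).
2. We give a finite-dimensional criterion that separates games with an exact pure equilibrium from games in which no deterministic defense is optimal, apart from one borderline case (Theorem 2).
3. We characterize when uniform noise on a sphere is optimal in the limit. In that case it forms an equilibrium with FGM up to $o(\epsilon^3)$ (Theorem 3).
4. We show that $N$ shifts gain at most $O(N\epsilon^5)$, while any $N\gg\epsilon^{-2}$ suffices for the full leading-order gain (Theorem 4).

Section 2 defines the game and Section 3 establishes the criterion. Sections 4 and 5 treat the shape and the support size of the noise. Section 6 compares the results with earlier work. Deferred proofs, and a result for polyhedral boundaries, are in the appendices.

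## 2 A Setup for the Additive Game Without Linearization

Let $m\ge2$ and let $B$ be the closed Euclidean unit ball of $\mathbb R^m$. The classifier $f\colon\mathbb R^m\to\mathbb R$ is smooth, its boundary $\Sigma=\{f=0\}$ is compact and nonempty, and $\nabla f\ne0$ on $\Sigma$. The data point $X$ has a density $p$ that is smooth and positive near $\Sigma$.

We measure perturbations in units of the budget. An *attack* is a Borel map $a\colon\mathbb R^m\to B$. A *defense* is a probability measure $\mu$ on $B$, from which a shift $W$ is drawn independently of $X$. The attacker *wins* if the label flips. Put

$$
\operatorname{err}(a,\mu)=\Pr\big[f(X)\,f(X+\epsilon a(X)+\epsilon W)<0\big],\qquad E(\mu)=\sup_a\operatorname{err}(a,\mu),\qquad D(w)=E(\delta_w).
$$

Up to the treatment of ties, this is the game of [11] with $f$ in place of its linearization. The attacker's utility is $2\operatorname{err}-1$, and $1-D(w)$ plays the role of their $\phi(\epsilon w)$. Randomized attacks only average these errors, so they do not change $E$. The value of randomization is

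$$
\operatorname{Gain}(\epsilon)=\min_{w\in B}D(w)-\inf_\mu E(\mu)\ \ge0 .
$$

A family of defenses $\mu_\epsilon$ is *near-optimal* if $E(\mu_\epsilon)\le\inf E+o(\epsilon^3)$.

Let $\psi$ be the signed distance to $\Sigma$, positive where $f>0$. At $s\in\Sigma$, let $n=\nabla\psi(s)$ be the normal and $S=\nabla^2\psi(s)$ the curvature matrix, so that $Sn=0$. We write $w_n=\langle n,w\rangle$ and $w'=w-w_nn$. Let $ds$ be surface measure and $d\sigma=p\,ds$, and define

$$
G=\int_\Sigma\nabla p\,ds,\qquad Q=\int_\Sigma\nabla^2p\,ds,\qquad M=\int_\Sigma S^2\,d\sigma-Q .
$$

Thus $G$ and $Q$ are the gradient and Hessian of the weighted area of the boundary under translations.

Throughout, $\epsilon$ is sufficiently small. The constants in $c$, $C$ and $O(\cdot)$ may depend on $f$, $p$ and auxiliary objects fixed before $\epsilon$.

## 3 A Characterization of When the Defender Must Randomize

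We split the error of a defense into the average cost of its shifts and a benefit from keeping the shift secret. Lemma 1 computes the cost and Lemmas 2–4 compute the benefit. Together they give a limit game, whose analysis yields the criterion.

**Definition 1 (Miss).** A perturbation $a\in B$ *misses* $w$ at $x$ if some perturbation wins against $w$ at $x$ but $a$ does not. For an attack $a(\cdot)$, let $h(a,w)$ be the probability that $a(X)$ misses $w$ at $X$. Let

$$H(\mu)=\mathbb E_X\inf_{a\in B}\mu\{w: a\text{ misses }w\text{ at }X\}.$$

The winning probability at $x$ is lower semicontinuous in the perturbation. It can therefore be optimized over a countable dense subset of $B$, which allows measurable choices. Hence

$$
\operatorname{err}(a,\mu)=\int\big(D(w)-h(a,w)\big)\,d\mu(w),\qquad E(\mu)=\int D\,d\mu-H(\mu).\tag{1}
$$

The quantity $H$ is the expected *matching penny gap* of Gnecco Heredia et al. [7], who proved the second identity for general mixtures.

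**Lemma 1 (Cost of a shift).** Uniformly on $B$,

$$D(w)=D(0)-2\epsilon^2\langle G,w\rangle+\epsilon^3w^\top Qw+O(\epsilon^4),$$

and the first two derivatives of the remainder are also $O(\epsilon^4)$.

So $G=0$ says exactly that no shift helps at order $\epsilon^2$. If $v$ minimizes $D$ on $B$ and $u=w-v$, the lemma also gives

$$
D(w)-D(v)=\langle\nabla D(v),u\rangle+\epsilon^3u^\top Qu+O(\epsilon^4|u|^2),\qquad \langle\nabla D(v),u\rangle\ge0.\tag{2}
$$

We describe misses on the side $f>0$. The other side is handled by replacing $f$ with $-f$, which negates $n$ and $S$. Only points $x=s+\epsilon tn$ with $s\in\Sigma$ and $0<t<2$ can be attacked, and in these coordinates

$$
p(x)\,dx=\epsilon\,(1+O(\epsilon))\,dt\,d\sigma(s).\tag{3}
$$

For a *tilt* $z\in n^\perp\cap B$, put $a_z=z-\sqrt{1-|z|^2}\,n$. The zero tilt steps toward the nearest boundary point. We call this attack FGM, since it is the Fast Gradient Method applied to $\psi$.

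**Lemma 2 (Geometry of a miss).** For each $s$ there are thresholds $T(w)$, tilts $z_w$ and numbers $L(w,z)\ge0$, independent of $t$, with the following properties.

1. The perturbation $a_z$ misses $w$ if and only if $0<T(w)-t\le L(w,z)$. Any $a\in B$ misses every shift that $a_{a'}$ misses.
2. $T(w)=1-w_n+\epsilon\rho(s,w)$, where $\rho$ and its derivatives in $(s,w)$ up to order two are $O(1)$. For fixed $s$, $\rho$ depends only on $w'$.
3. $z_0=0$, and $z_w-z_v=-\epsilon S(w-v)+O(\epsilon^2|w-v|)$ for all $v,w\in B$.
4. $L(w,z)\ge(\frac12-C\epsilon)|z-z_w|^2$ for all tilts. For tilts $z=O(\epsilon)$, also $L(w,z)\le(\frac12+C\epsilon)|z-z_w|^2$.

The intuition for what follows is this. At depth $t$, a small tilt affects the outcome only when $W_n\approx1-t$. The attacker can therefore act as though it had observed $W_n$. It must still guess $SW$, and it pays the squared error.

**Definition 2 (Hidden variance).** For a defense $\mu$ and $W\sim\mu$, let

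$$
\mathcal V(\mu)=\int_\Sigma\mathbb E\big|S\big(W-\mathbb E[W\mid W_n]\big)\big|^2\,d\sigma,\qquad J(\mu)=\mathcal V(\mu)-\mathbb E\,W^\top QW,\qquad J^*=\sup_\mu J(\mu).
$$

We write $\mu_\circ$ for the uniform distribution on the unit sphere.

**Lemma 3 (An estimator gives an attack).** For every Lipschitz $\theta\colon\Sigma\times[-1,1]\to\mathbb R^m$ there is an attack $a^\theta$ such that, for all $w\in B$,

$$h(a^\theta,w)\le\epsilon^3\int_\Sigma|S(w-\theta(s,w_n))|^2\,d\sigma+O(\epsilon^4).$$

For $\theta=0$ this attack is FGM.

**Lemma 4 (No attack beats the best estimator).** Let $\mu$ be $\mu_\circ$, or a defense with a smooth density on $\mathbb R^m$. Then $\liminf_{\epsilon\to0}\epsilon^{-3}H(\mu)\ge\mathcal V(\mu)$. If $\mu_N$ is the empirical measure of $N$ independent draws from $\mu$ and $N\epsilon^2\to\infty$, then also $\liminf_{\epsilon\to0}\epsilon^{-3}\,\mathbb E H(\mu_N)\ge\mathcal V(\mu)$.

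**Theorem 1 (The limit game).** The supremum $J^*$ is attained. If $G=0$, then

$$\inf_\mu E(\mu)=D(0)-J^*\epsilon^3+o(\epsilon^3),$$

and every weak limit point of a near-optimal family maximizes $J$.

Maximizing $J$ is an infinite-dimensional problem. To decide whether randomization helps, however, linear estimators turn out to suffice. For $\Gamma\succeq0$, with the convention $0/0=0$, define

$$
\Phi(\Gamma)=\operatorname{tr}(M\Gamma)-\int_\Sigma\frac{|S\Gamma n|^2}{n^\top\Gamma n}\,d\sigma,\qquad \Lambda=\sup\{\Phi(\Gamma):\Gamma\succeq0,\ \operatorname{tr}\Gamma=1\}.
$$

For Lipschitz $k\colon\Sigma\to\mathbb R^m$, define a symmetric matrix $A_k$ by

$$u^\top A_ku=\int_\Sigma|S(u-u_nk)|^2\,d\sigma-u^\top Qu.$$

**Lemma 5 (Linear estimators).** The function $\Phi$ is concave, the supremum $\Lambda$ is attained, and $\Lambda=\inf_k\lambda_{\max}(A_k)$. Every defense satisfies $J(\mu)\le\Phi(\mathbb E\,WW^\top)$, with equality if $W$ is a linear image of a rotation-invariant vector. If $\Lambda\ge0$, then $\Lambda/m\le J^*\le\Lambda$.

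We can now state the main result.

**Theorem 2 (Criterion for randomization).**

* **(a)** If $G\ne0$ or $\Lambda<0$, then for every sufficiently small $\epsilon$ the game has an exact pure Nash equilibrium. The optimal defense is unique and is a point mass.
* **(b)** If $G=0$ and $\Lambda>0$, then $\operatorname{Gain}(\epsilon)=g\epsilon^3+o(\epsilon^3)$, where
$$g=J^*-\max\{0,\lambda_{\max}(-Q)\}>0.$$
In particular, no deterministic defense is optimal for small $\epsilon$.
* **(c)** If $G=0$ and $\Lambda=0$, then $\operatorname{Gain}(\epsilon)=o(\epsilon^3)$.

**Implications.**

1. *Curvature alone does not force randomization.* Generically $G\neq0$, and the purity of the equilibrium in [11] then survives with no error term.
2. *Noise can help when every shift hurts.* This happens in the example of Section 4. The linearized game cannot show this effect, because $H$ vanishes identically there.
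3. *Corners matter more than curvature.* The boundary of a ReLU network is polyhedral. For compact polyhedral boundaries with $G=0$, Appendix G shows that randomization always helps, at the larger order $\epsilon^2$.

## 4 Shape Properties: Which noise should the defender use?

Randomized smoothing usually employs isotropic noise [2], whereas [11] argues for noise adapted to the classifier. The limit game shows when the two recommendations agree.

**Theorem 3 (Elliptical and isotropic noise).**

* **(a)** If $\Gamma=\mathbb E\,WW^\top\succ0$, then $J(\mu)=\Phi(\Gamma)$ if and only if $\Gamma^{-1/2}W$ is rotation-invariant.
* **(b)** The measure $\mu_\circ$ maximizes $J$ if and only if $M=\lambda I$ for some $\lambda\ge0$.
* **(c)** If $G=0$ and $M=\lambda I$ with $\lambda>0$, then $J^*=\lambda$ and every near-optimal family converges weakly to $\mu_\circ$. Neither player can gain more than $o(\epsilon^3)$ by deviating from the pair $(\mathrm{FGM},\mu_\circ)$.

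Suppose $\Sigma$ and $p$ are invariant under a group of orthogonal maps acting irreducibly, such as the signed permutations. Then $G=0$ and $M=\lambda I$. Since $\Phi\le\lambda$ on matrices of trace one, with equality at $I/m$,

$$\Lambda=\lambda=\frac1m\int_\Sigma\big(p\,\|S\|_F^2-\Delta p\big)\,ds .$$

Randomization thus helps at order $\epsilon^3$ exactly when the weighted bending energy of the boundary exceeds $\int_\Sigma\Delta p\,ds$.

For example, take standard Gaussian data and let $\Sigma$ be the centered sphere of radius $r$. Then

$$Q=\sigma(\Sigma)\Big(\frac{r^2}{m}-1\Big)I,\qquad \lambda=\sigma(\Sigma)\Big(\frac{m-1}{mr^2}+1-\frac{r^2}{m}\Big).$$

The sign of $\lambda$ changes at $r_*^2=\frac12\big(m+\sqrt{m^2+4m-4}\big)$, which gives three regimes.

| Radius | Best single shift | Best defense as $\epsilon\to0$ |
|---|---|---|
| $r^2<m$ | any unit vector | uniform on the sphere |
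| $m<r^2<r_*^2$ | zero | uniform on the sphere |
| $r^2>r_*^2$ | zero | zero |

## 5 Approximation Properties: How many shifts are needed?

One might hope to replace the noise by a short list of shifts. This fails, because the normal component of a shift from a short list almost always identifies it.

**Theorem 4 (The threshold is $\epsilon^{-2}$ shifts).** There are constants $c,C>0$, depending only on $f$ and $p$, such that the following hold.

* **(a)** Every defense with at most $N$ atoms has $E(\mu)\ge\min D-CN\epsilon^5$.
* **(b)** If $Q\succ0$, every defense with between $2$ and $c\epsilon^{-2}$ atoms is strictly worse than the best single shift.
* **(c)** If $G=0$ and $N\epsilon^2\to\infty$, there is a near-optimal family with at most $N$ atoms.

*Proof.* Let $\mu=\sum_i\mu_i\delta_{w_i}$, and write $T_i=T(w_i)$ and $z_i=z_{w_i}$. Say that $i$ and $j$ *conflict* at $(s,t)$ if both $T_i-t$ and $T_j-t$ lie in $(0,|z_i-z_j|^2]$.

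At $(s,t)$, discard the lighter atom of every conflicting pair, breaking ties by index. Among the remaining atoms with $T_i>t$, choose one with least $T_i$ and play the tilt $z_i$. If there is none, play any tilt. A miss of a remaining atom $w_j$ would give, by Lemma 2,

$$0<T_i-t\le T_j-t\le L(w_j,z_i)\le|z_i-z_j|^2,$$

which is a conflict between remaining atoms. So only discarded atoms are missed. Applying this on both sides of $\Sigma$,

$$H(\mu)\le\sum_{i<j}\min(\mu_i,\mu_j)\,\Pr[i\text{ and }j\text{ conflict at }X].\tag{4}$$

Fix a pair, put $u=w_i-w_j$, and regard $b=T_i-T_j$ as a function on $\Sigma$. By Lemma 2, its tangential gradient is $\nabla b=-Su+O(\epsilon|u|)$ and its surface Laplacian $\Delta_\Sigma b$ is $O(1)$. A conflict requires $|b|\le\eta:=C\epsilon^2|u|^2$. It also confines $t$ to an interval of length

$$|z_i-z_j|^2\le C\epsilon^2\big(|\nabla b|^2+\epsilon^2|u|^2\big).$$

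Let $[b]_\eta$ denote $b$ clipped to $[-\eta,\eta]$. Since $\Sigma$ has no boundary, integration by parts gives

$$\int_{|b|\le\eta}|\nabla b|^2\,ds=\int_\Sigma\langle\nabla b,\nabla[b]_\eta\rangle\,ds=-\int_\Sigma[b]_\eta\,\Delta_\Sigma b\,ds\le C\eta .$$

By (3), the probability of a conflict is therefore at most $C\epsilon^5|w_i-w_j|^2$.

Let $v$ minimize $D$. We have $\min(\mu_i,\mu_j)|w_i-w_j|^2\le2\mu_i|w_i-v|^2+2\mu_j|w_j-v|^2$, so (4) yields

$$H(\mu)\le CN\epsilon^5\,\mathbb E|W-v|^2 .$$

With (1), this proves (a). If $Q\succ0$, then (2) gives $\int D\,d\mu\ge D(v)+c\epsilon^3\,\mathbb E|W-v|^2$, which proves (b).

For (c), fix $\tau>0$. Appendix D provides a defense $\mu$ with a smooth density and $J(\mu)\ge J^*-\tau$. By (1) and Lemmas 1 and 4,

$$\mathbb E\,E(\mu_N)\le D(0)-(J^*-\tau-o(1))\,\epsilon^3.$$

Some realization of $\mu_N$ does at least this well. Since $\tau$ is arbitrary, Theorem 1 completes the proof. ∎

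## 6 Conclusion, Related Work and Future Directions

On a smooth boundary, additive noise is useful to the extent that its normal component does not reveal its effect on the best attack direction. Weighing this benefit against the cost of shifting tells us when the defender should randomize, and how many shifts it then needs.

The game is due to Pal and Vidal [11], who list curved boundaries as future work. Pinot et al. [12] and Meunier et al. [9] showed that mixtures can beat deterministic classifiers in other adversarial games. Pydi and Jog [13] obtained approximate pure equilibria when the defender may choose an arbitrary binary classifier.

The closest work is that of Gnecco Heredia et al. [7], building on a configuration noted by Dbouk and Shanbhag [3]. They show that a mixture beats all base classifiers exactly when its matching penny gap exceeds its average excess risk. Applying that condition requires evaluating the gap and optimizing over mixtures. Our results do this asymptotically for the translates of any classifier with a smooth compact boundary. They also show that a randomized binary classifier can be thresholded without loss. There is no conflict with Theorem 2, since the thresholded classifier need not be a translate of $f$.

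Small-budget limits of adversarial training have been studied by García Trillos and Murray [6], Bungert and Stinson [1], and Morris, Murray and Stinson [10]. They optimize over decision regions, and the governing quantities are weighted perimeter and mean curvature. Theorem 1 follows the standard $\Gamma$-convergence scheme also used in [1], but concerns a term two orders smaller than the perimeter. Fawzi et al. [5] relate curvature to robustness against random perturbations. The characteristic-function argument in Theorem 3 adapts Eaton's characterization of spherical distributions [4].

Several questions remain. We do not decide whether the equilibrium is pure when $G=0$ and $\Lambda=0$, and we have no closed form for the maximizer of $J$ in general. Our constants depend on the dimension, so the regime where $m$ grows as $\epsilon$ shrinks needs a separate analysis.

## Broader Impact

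These results caution against judging a noise defense through a small fixed list of draws, which can remove its whole benefit. They concern a single random shift at small budgets, and are not robustness certificates for deployed models or for majority-vote smoothing.

## A Proof of Lemma 1

Let $\psi(x)>0$ and $y=x+\epsilon w$. Some perturbation wins exactly when $y+\epsilon B$ meets $\{\psi<0\}$, that is, when $\psi(y)<\epsilon$. Also $\psi(y)>-\epsilon$, because $\psi$ is 1-Lipschitz. The other side is symmetric, so

$$D(w)=\int_{|\psi(y)|<\epsilon}p(y-\epsilon w)\,dy.\tag{5}$$

For smooth $\varphi$, normal coordinates give $\int_{|\psi|<\epsilon}\varphi=2\epsilon\int_\Sigma\varphi\,ds+O(\epsilon^3)$, since the term linear in the normal coordinate cancels. Differentiating (5) now gives $\nabla D(0)=-2\epsilon^2G+O(\epsilon^4)$ and, uniformly on $B$, $\nabla^2D(w)=2\epsilon^3Q+O(\epsilon^4)$. ∎

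## B Proof of Lemma 2

Near $s$, the set $\{f<0\}$ lies below the graph of a smooth function $g_s$ on $n^\perp$, with $g_s(0)=0$, $\nabla g_s(0)=0$ and $\nabla^2g_s(0)=-S$. By compactness, the neighborhood and all derivative bounds are uniform in $s$. Put $\gamma(y)=g_s(\epsilon y)/\epsilon$. For $|y|\le2$,

$$\nabla\gamma(y)=O(\epsilon),\qquad\nabla^2\gamma(y)=-\epsilon S+O(\epsilon^2).$$

A perturbation $a$ wins against $w$ if and only if $t+w_n+a_n<\gamma(w'+a')$. For fixed $a'$, the least feasible $a_n$ is best against every $w$, and this choice is $a_{a'}$. The perturbation $a_z$ wins if and only if $t<F(z)-w_n$, where

$$F(z)=\sqrt{1-|z|^2}+\gamma(w'+z).$$

On the open unit disc of $n^\perp$ we have $\nabla^2F\preceq-(1-C\epsilon)I$, and the radial derivative tends to $-\infty$ at the rim. So $F$ has a unique maximizer $z_w$, characterized by

$$\frac{z_w}{\sqrt{1-|z_w|^2}}=\nabla\gamma(w'+z_w).\tag{6}$$

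Setting $T(w)=F(z_w)-w_n$ and $L(w,z)=F(z_w)-F(z)$ proves part 1.

Equation (6) gives $z_0=0$ and $z_w=O(\epsilon)$. Differentiating it gives $\partial z_w/\partial w=-\epsilon S+O(\epsilon^2)$, which proves part 3. Part 4 follows by Taylor's formula at $z_w$, using the Hessian bound above and the fact that $\nabla^2F(z)=-I+O(\epsilon)$ for $z=O(\epsilon)$.

Finally, $\gamma$ extends smoothly to $\epsilon=0$, where it vanishes. By the implicit function theorem applied to (6), $F(z_w)$ is smooth in $(s,w,\epsilon)$ and equals $1$ at $\epsilon=0$. It thus has the form $1+\epsilon\rho$ with $\rho$ smooth, and for fixed $s$ it depends on $w$ only through $w'$. Compactness gives part 2. ∎

## C Proofs of Lemmas 3 and 4

**Lemma 3.** At $(s,t)$ play the tilt $z=-\epsilon S\theta(s,1-t)$. By Lemma 2, a miss of $w$ implies $0<T(w)-t\le C\epsilon^2$, and hence $1-t=w_n+O(\epsilon)$. Then $z-z_w=\epsilon S(w-\theta(s,w_n))+O(\epsilon^2)$, so a miss implies

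$$0<T(w)-t\le\tfrac12\epsilon^2|S(w-\theta(s,w_n))|^2+C\epsilon^3 .$$

Integrating with (3) gives half of the claimed bound. On the other side, use the estimator $(s,\tau)\mapsto\theta(s,-\tau)$ to get the other half. ∎

**Lemma 4.** Let $\kappa=\max_\Sigma\|S\|$ and fix $\eta>0$. Choose a finite $\eta/(4\kappa)$-net $Z$ of $\kappa B$, and for $\zeta\in Z$ put

$$\ell_\zeta(w)=\big(\tfrac12|Sw-\zeta|^2-\eta\big)_+ .$$

Given a tilt $z$, let $\bar\zeta$ be the projection of $-z/\epsilon$ onto $\kappa B$, and let $\zeta\in Z$ be nearest to $\bar\zeta$. Since $Sw\in\kappa B$, Lemma 2 gives $|z-z_w|\ge\epsilon|Sw-\bar\zeta|-C\epsilon^2$. Replacing $\bar\zeta$ by $\zeta$ changes $\frac12|Sw-\bar\zeta|^2$ by at most $\eta/2$. For small $\epsilon$ it follows that $L(w,z)\ge\epsilon^2\ell_\zeta(w)$ for all $w\in B$. Hence at $(s,t)$ every perturbation misses the whole of one of the sets

$$K_\zeta=\{w:0<T(w)-t\le\epsilon^2\ell_\zeta(w)\},\qquad\zeta\in Z.$$

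Let $q_s$ be the density of $W_n$. We claim that, for fixed $s$, $\zeta$ and $t\in(0,2)$,

$$\epsilon^{-2}\mu(K_\zeta)\longrightarrow q_s(1-t)\,\mathbb E[\ell_\zeta(W)\mid W_n=1-t].\tag{7}$$

If $\mu$ has a smooth density, fix $w'$. The condition defining $K_\zeta$ selects an interval of $w_n$ of length exactly $\epsilon^2\ell_\zeta(w')$, within $O(\epsilon)$ of $1-t$. Integrating over $w'$ gives (7).

If $\mu=\mu_\circ$, fix instead the direction $w'/|w'|$, which is independent of $w_n$. Along this meridian, $K_\zeta$ again lies where $w_n=1-t+O(\epsilon)$. There $dT/dw_n=-1+O(\epsilon)$, and $\ell_\zeta$ is constant up to $O(\epsilon)$. The selected set has length $\epsilon^2(\ell_\zeta+O(\epsilon))$, and (7) follows because $q_s$ is continuous on $(-1,1)$.

For every $\zeta$, the limit in (7) is at least

$$q_s(1-t)\Big(\tfrac12\operatorname{tr}\operatorname{Cov}(SW\mid W_n=1-t)-\eta\Big).$$

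Take the minimum over the finite set $Z$, and apply Fatou's lemma with (3). Each side of $\Sigma$ contributes at least $\frac12\mathcal V(\mu)-\eta\,\sigma(\Sigma)$ to $\liminf\epsilon^{-3}H(\mu)$. Now let $\eta\to0$.

For the empirical measure, the variance of a sample mean gives

$$\mathbb E\min_\zeta\mu_N(K_\zeta)\ge\min_\zeta\mu(K_\zeta)-\sum_{\zeta\in Z}\sqrt{\mu(K_\zeta)/N}.$$

For fixed $(s,t)$, the sum is $O(\epsilon/\sqrt N)=o(\epsilon^2)$ by (7). The same application of Fatou's lemma finishes the proof. ∎

## D Proofs of Theorem 1 and Lemma 5

**Theorem 1.** For Lipschitz $\theta$, define the continuous function

$$c_\theta(w)=\int_\Sigma|S(w-\theta(s,w_n))|^2\,d\sigma-w^\top Qw.$$

Under $\sigma\otimes\mu$, the conditional mean of $W$ given $(s,W_n)$ minimizes this squared error. Lipschitz functions are dense in $L^2$ of the distribution of $(s,W_n)$. Therefore

$$J(\mu)=\inf_\theta\int c_\theta\,d\mu.\tag{8}$$

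So $J$ is weakly upper semicontinuous on the compact set of defenses, and attains its supremum.

Defenses with smooth densities approach $J^*$. Indeed, let $W$ be a maximizer, let $U$ be independent with a smooth density supported in $B$, and put $W^\eta=(1-\eta)W+\eta U$. Revealing both $W_n$ and $U$ can only improve an estimate of $SW^\eta$. The hidden variance of $W^\eta$ is thus at least $(1-\eta)^2$ times that of $W$, and its second moments converge to those of $W$.

Now let $G=0$. By (1) and Lemma 1, uniformly in $\mu$,

$$\epsilon^{-3}\big(D(0)-E(\mu)\big)=\epsilon^{-3}H(\mu)-\mathbb E\,W^\top QW+O(\epsilon).\tag{9}$$

Lemma 4 and the preceding paragraph show that the supremum of (9) over $\mu$ has lower limit at least $J^*$. Conversely, suppose $\mu_\epsilon\to\mu$ weakly along a sequence. By Lemma 3, the upper limit of (9) at $\mu_\epsilon$ is at most $\int c_\theta\,d\mu$ for every $\theta$, hence at most $J(\mu)$ by (8). Compactness gives both the expansion and the statement about limit points. ∎

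**Lemma 5.** Put $k_\Gamma=\Gamma n/(n^\top\Gamma n)$. Where the denominator vanishes we have $\Gamma n=0$, and we set $k_\Gamma=0$. Completing the square gives

$$\operatorname{tr}(A_k\Gamma)=\Phi(\Gamma)+\int_\Sigma(n^\top\Gamma n)\,|S(k-k_\Gamma)|^2\,d\sigma .$$

Since $(n^\top\Gamma n)|k_\Gamma|^2\le\|\Gamma\|$, Lipschitz fields approximate $k_\Gamma$ in $L^2(n^\top\Gamma n\,d\sigma)$. Hence $\Phi(\Gamma)=\inf_k\operatorname{tr}(A_k\Gamma)$. This is concave and upper semicontinuous, so $\Lambda$ is attained.

Sion's theorem [14] allows supremum and infimum to be exchanged for a separately continuous concave–convex function on two convex sets, one of them compact. Applied to $\operatorname{tr}(A_k\Gamma)$, it gives $\Lambda=\inf_k\lambda_{\max}(A_k)$.

For $\Gamma=\mathbb E\,WW^\top$, orthogonality of conditional expectation gives

$$\Phi(\Gamma)-J(\mu)=\int_\Sigma\mathbb E\big|S\big(\mathbb E[W\mid W_n]-k_\Gamma W_n\big)\big|^2\,d\sigma\ge0.\tag{10}$$

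A rotation-invariant $U$ satisfies $\mathbb E[U\mid\langle e,U\rangle]=e\langle e,U\rangle$ for every unit vector $e$. For a linear image $W$ of $U$ this gives $\mathbb E[W\mid W_n]=k_\Gamma W_n$, so (10) vanishes.

Let $\Lambda\ge0$. Since $\Phi$ is homogeneous of degree one and $\mathbb E|W|^2\le1$, (10) gives $J^*\le\Lambda$. If $\Gamma$ attains $\Lambda$ and $U\sim\mu_\circ$, then $\Gamma^{1/2}U$ lies in $B$ and has second-moment matrix $\Gamma/m$. Hence $J^*\ge\Lambda/m$. ∎

## E Proof of Theorem 2

**Part (a).** Fix a Lipschitz field $k$ and let $v$ minimize $D$. Let $a$ be the attack whose tilt at $(s,t)$ is

$$z=z_v-\epsilon\,(T(v)-t)\,Sk,$$

with $-k$ in place of $k$ on the other side. Fix $w\in B$, and put $u=w-v$ and $r=T(w)-t$. By Lemma 2, $T(v)-t=u_n+r+O(\epsilon|u|)$, and so

$$z-z_w=\epsilon S(u-u_nk)+O(\epsilon^2|u|+\epsilon|r|).$$

A miss implies $0<r\le C\epsilon^2(|u|^2+r^2)$. Since $r\le3$, this forces $r\le C\epsilon^2|u|^2$. Substituting back, a miss implies

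$$0<r\le\tfrac12\epsilon^2|S(u-u_nk)|^2+C\epsilon^3|u|^2.$$

Integrating over both sides gives $h(a,w)\le\epsilon^3u^\top(A_k+Q)u+C\epsilon^4|u|^2$. By (1) and (2),

$$\operatorname{err}(a,\delta_w)-D(v)\ge\langle\nabla D(v),u\rangle-\epsilon^3u^\top A_ku-C\epsilon^4|u|^2.\tag{11}$$

If $\Lambda<0$, Lemma 5 lets us choose $k$ with $A_k\preceq\frac\Lambda2I$. The right side of (11) is then at least $c\epsilon^3|u|^2$.

If $G\ne0$, take $k=0$. Lemma 1 gives $|\nabla D(v)|\ge\epsilon^2|G|$. So $|v|=1$ and $\nabla D(v)=-\beta v$ with $\beta\ge\epsilon^2|G|$. Then

$$\langle\nabla D(v),u\rangle=\beta(1-\langle v,w\rangle)\ge\tfrac12\beta|u|^2,$$

which dominates the other terms of (11).

In both cases, every defense satisfies $\operatorname{err}(a,\mu)\ge D(v)+c\epsilon^3\,\mathbb E|W-v|^2$. No attack achieves more than $D(v)$ against $\delta_v$. So $(a,\delta_v)$ is a Nash equilibrium and $\delta_v$ is the only optimal defense.

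**Parts (b) and (c).** Put $J_0=\max\{0,\lambda_{\max}(-Q)\}$. Lemma 1 and Theorem 1 give

$$\operatorname{Gain}(\epsilon)=(J^*-J_0)\,\epsilon^3+o(\epsilon^3).$$

If $\Lambda=0$, then $J^*=0$ by Lemma 5, and (c) follows because the gain is nonnegative. If $\Lambda>0$ and $Q\succeq0$, then $J^*\ge\Lambda/m>0=J_0$.

It remains to show $J^*>J_0$ when $Q$ has a negative eigenvalue. Choose a unit vector $e$ with $-e^\top Qe=J_0$. For small $\tau>0$, let $\mu^\tau$ be the law of

$$W=\sqrt{1-\tau^2}\,\xi e+\tau Y,$$

where $\xi$ is a uniform sign and $Y$ is independent and uniform in $e^\perp\cap B$. Then $J(\mu^\tau)=J_0+\mathcal V(\mu^\tau)+O(\tau^2)$. It suffices to prove that $\mathcal V(\mu^\tau)/\tau^2\to\infty$.

Let $b(s)=\langle n,e\rangle$, whose tangential gradient is $Se$. Where $|b|\le\tau/4$, the observation $W_n$ is a positive multiple of $\alpha\xi+Y_1$, with $|\alpha|\le1/4$ and $Y_1$ a coordinate of $Y$. The density of $Y_1$ is bounded below on $[-\frac34,\frac34]$. So, given either value of $\xi$, the density of $\alpha\xi+Y_1$ is at least $c$ on $[-\frac12,\frac12]$. Every estimate of $\xi Se$ from $W_n$ therefore has mean squared error at least $c|Se|^2$. Using $|x+y|^2\ge\frac12|x|^2-|y|^2$ to account for $\tau SY$, we obtain

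$$\mathcal V(\mu^\tau)\ge c\int_{|b|\le\tau/4}|\nabla b|^2\,ds-C\tau^2 .$$

We claim that $\eta^{-2}\int_{|b|\le\eta}|\nabla b|^2\,ds\to\infty$ as $\eta\to0$. This quantity is the Dirichlet energy of $[b]_\eta/\eta$, and these functions converge boundedly to $\operatorname{sgn}b$. If the energies stayed bounded along a sequence, then $\operatorname{sgn}b$ would lie in the Sobolev space $H^1(\Sigma)$. An $H^1$ function with finitely many values has zero gradient almost everywhere, so it is almost everywhere constant on each component of $\Sigma$.

But each component bounds a compact region, and $n$ is its outward normal throughout or its inward normal throughout. At its two extreme points in direction $e$, the continuous function $b$ takes the values $1$ and $-1$. This contradiction proves the claim. ∎

## F Proof of Theorem 3

We first prove the following statement, for any $\Gamma\succ0$:

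> $(*)$ If $S(\mathbb E[W\mid W_n]-k_\Gamma W_n)=0$ almost surely for almost every $s$, then $\Gamma^{-1/2}W$ is rotation-invariant.

The hypothesis gives $S\,\mathbb E[(W-k_\Gamma W_n)e^{irW_n}]=0$ for all real $r$ and, by continuity, for all $s$. The expectation is orthogonal to $n$, since $\langle k_\Gamma,n\rangle=1$. The map $s\mapsto n(s)$ is onto the unit sphere, and by Sard's theorem its regular values are dense. At a preimage of a regular value, $S$ is injective on $n^\perp$, so the expectation vanishes.

The characteristic function $\chi$ of $W$ therefore has $\nabla\chi(\omega)$ parallel to $\Gamma\omega$ for a dense set of $\omega$, and hence for all $\omega\ne0$. So $\chi$ is constant on each ellipsoid $\omega^\top\Gamma\omega=\text{const}$, these being connected. This proves $(*)$.

Part (a) follows from $(*)$, (10) and Lemma 5.

For (b), rewrite Definition 2 as

$$J(\mu)=\mathbb E\,W^\top MW-\int_\Sigma\mathbb E\big|\mathbb E[SW\mid W_n]\big|^2\,d\sigma.\tag{12}$$

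The integral vanishes for $\mu_\circ$. If $M=\lambda I$ with $\lambda\ge0$, then $J\le\lambda=J(\mu_\circ)$.

Conversely, suppose $\mu_\circ$ is a maximizer. Then $\lambda:=\operatorname{tr}M/m=J(\mu_\circ)\ge J(\delta_0)=0$. Put $\varphi(w)=w^\top Mw-\lambda$ and consider the defense $(1+\tau\varphi)\mu_\circ$ for small $\tau>0$. By Bayes' rule, it has $\mathbb E[SW\mid W_n]=O(\tau)$. By (12) its value is $\lambda+\tau\int\varphi^2\,d\mu_\circ+O(\tau^2)$. Maximality forces $\varphi=0$ on the sphere, so $M=\lambda I$.

For (c), we have $J^*=\lambda$ by (b). By (12), a maximizer has $|W|=1$ almost surely and satisfies $(*)$ with $\Gamma=I$. So $\mu_\circ$ is the only maximizer, and Theorem 1 gives the convergence. Lemmas 1 and 3 give

$$\operatorname{err}(\mathrm{FGM},\mu)\ge D(0)-\lambda\epsilon^3-O(\epsilon^4)\quad\text{for all }\mu,$$

while Lemmas 1 and 4 give

$$\operatorname{err}(a,\mu_\circ)\le D(0)-\lambda\epsilon^3+o(\epsilon^3)\quad\text{for all }a.$$

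These two bounds prove the equilibrium claim. ∎

## G Role of the Smoothness Assumption

Corners have measure zero, but they change the order of the gain.

**Proposition 1 (Polyhedral boundaries).** Let $f$ be continuous, and let $\Sigma=\{f=0\}$ be a compact polyhedral hypersurface without boundary, across which $f$ changes sign. Let $p$ be as before. If $G=0$, then $\operatorname{Gain}(\epsilon)=\Theta(\epsilon^2)$, and two shifts achieve this order.

*Proof.* Identities (1) and (5) still hold. The $C\epsilon$-neighborhood of the faces of dimension at most $m-2$ has volume $O(\epsilon^2)$, and outside it the tube $\{|\psi|<\epsilon\}$ consists of disjoint flat slabs. Differentiating (5) gives $\nabla D=-2\epsilon^2G+O(\epsilon^3)$. Hence $D=D(0)+O(\epsilon^3)$ on $B$. Outside the same neighborhood FGM misses nothing, so $H(\mu)=O(\epsilon^2)$ for every $\mu$. This proves the upper bound.

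A closed hypersurface cannot lie in a hyperplane, so two non-coplanar facets meet along a ridge. Put the origin at a relative interior point of this ridge. Nearby, one class is a wedge $\{x:\langle n_1,x\rangle>0,\ \langle n_2,x\rangle>0\}$ with unit normals $n_1\ne\pm n_2$. Choose $\beta>0$ small enough that $|n_1+n_2|<2(1-\beta)$ and some $w\in B$ satisfies $\langle n_1,w\rangle=\beta=-\langle n_2,w\rangle$.

Consider nearby points with $\langle n_i,x\rangle/\epsilon\in(1,1+\beta)$ for $i=1,2$. They have probability at least $c\epsilon^2$. At such a point, $-n_2$ wins against $w$ and $-n_1$ wins against $-w$. Winning against $w$ requires $\langle n_2,a\rangle<-(1-\beta)$, and winning against $-w$ requires $\langle n_1,a\rangle<-(1-\beta)$. No $a\in B$ does both. Thus $H(\frac12\delta_w+\frac12\delta_{-w})\ge c\epsilon^2/2$, and (1) gives the lower bound. ∎
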